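# How Many Samples Does Coupled Learning Need? A Dichotomy Governed by the Trust Region Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The coupled learning enabled optimization (CLEO) algorithm of Liu, Li and Sen solves stochastic programs with endogenous uncertainty by fitting a linear regression in each trust region. Its theory asks for order $\delta^{-4}$ samples at radius $\delta$, whereas its experiments use a constant number. We show that the number needed is decided by the factors $\gamma_+>1>\gamma_-$ that expand and contract the radius. If $\gamma_++\gamma_-<2$, steps are validated by sample averages and the maximal radius is small, then slightly more than $\delta^{-2}$ samples give almost sure convergence to the set of directional stationary points. Order $\delta^{-2}$ is not enough. If $\gamma_++\gamma_->2$, as in every parameter setting of the original algorithm, then no power of $1/\delta$ is enough: for each exponent there is a convex problem on which the method, with exact subproblem solutions, almost surely fails to converge. At a smooth nondegenerate minimizer we also locate the exact threshold for convergence with fewer than $\delta^{-4}$ samples, in terms of a tail probability of Student's distribution.

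## 1 Introduction

When a decision changes the distribution of the uncertainty in a stochastic program (SP), the change has to be learned from data collected at trial decisions. Liu, Li and Sen [9] proposed to do this inside a trust region (TR) method. Their CLEO algorithm fits a local linear regression (LLR) around the current decision, uses the residuals as scenarios, minimizes the resulting model, and tests the step on fresh data. The radius, which is also the regression bandwidth, is multiplied by $\gamma$ after an accepted step and by $1/\gamma$ after a rejected one.

The analysis in [9] assumes order $\delta^{-4}$ samples per iteration. On the basis of experiments, Section 4.2 of that paper suggests that a constant number would do in practice. This gap raises a question: *how fast must the sample size grow, as the radius shrinks, for the iterates to converge?*

The answer depends on a parameter that seems unrelated to sampling. We therefore allow separate expansion and contraction factors $\gamma_+$ and $\gamma_-$, and obtain the following results.

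1. If $\gamma_++\gamma_-<2$, then $\delta^{-2}\log(1/\delta)$ samples make every accumulation point directional stationary with probability 1, on constrained, nonsmooth and nonconvex problems. The logarithm can be replaced by any slowly varying function that tends to infinity. We require a small maximal radius and validation by plain sample averages (Theorem 4).

2. If $\gamma_++\gamma_->2$, then for every $q>0$ there is a convex problem on which order $\delta^{-q}$ samples lead to convergence with probability 0 (Theorem 12). Since $\gamma+1/\gamma>2$, this covers the original algorithm with exact subproblem solutions and the exponent $q=4$ prescribed for it.

3. Near a smooth nondegenerate minimizer, a step driven only by noise is accepted with an explicit probability $\alpha^*$. For sample sizes between $\delta^{-2}$ and $\delta^{-4}$, the minimizer attracts the iterates if $\alpha^*\gamma_++(1-\alpha^*)\gamma_-<1$. It is almost surely not their limit if this number exceeds 1 (Theorem 10). One consequence is that discarding regression data can restore convergence.

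4. With $O(\delta^{-2})$ samples, and in particular with any sufficiently large constant number, the iterates converge to such a minimizer with probability 0, whatever the factors.

The mechanism is as follows. Close to a stationary point, steps are accepted largely by chance, so the radius behaves like a multiplicative random walk. If its mean multiplier exceeds 1, rare runs of acceptances throw the iterate away faster than the informative steps bring it back. The chance acceptance rate can be arbitrarily close to $1/2$, and at that rate the mean multiplier is $(\gamma_++\gamma_-)/2$.

### 1.1 Problem setting

We consider

$$
\underset{x\in X\subseteq\mathbb R^p}{\text{minimize}}\quad f(x)\triangleq \mathbf E\,[\,H(x,\psi(x)+\varepsilon)\,]. \tag{1}
$$

The cost $H$ is known, while $\psi$ and the law of $\varepsilon$ are not. Sampling at $x\in X$ returns an independent copy of $\omega=\psi(x)+\varepsilon\in\mathbb R^m$. The following assumptions hold throughout.

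**(A1)** The map $\psi$ has a Lipschitz Jacobian near $X$. The noise $\varepsilon$ is bounded, has mean zero and covariance $\Sigma$, and its law does not depend on $x$.

**(A2)** $H=h+g$ on $\mathbb R^p\times\mathbb R^m$, where $h$ is a maximum of finitely many differentiable convex functions and $g$ has a locally Lipschitz gradient.

**(A3)** $X$ is compact and convex, with nonempty interior.

**(A4)** $\sigma^2(x)\triangleq\operatorname{Var}H(x,\psi(x)+\varepsilon)>0$ for every $x\in X$.

This is the setting of [9] with three additions. The cost is defined for all $\omega$, because regression scenarios can leave the sample space. The set $X$ has an interior, so that the regression is determined. Finally, (A4) says that the cost is random at every decision.

The functions $f$ and $\sigma$ are Lipschitz on $X$. Moreover, $f+\frac L2\|\cdot\|^2$ is convex on $X$ for some $L$ [5, Lemma 4.2]. A point $x\in X$ is *directional stationary*, or simply stationary, if $f'(x;y-x)\ge0$ for all $y\in X$.

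### 1.2 Literature review

**Endogenous uncertainty.** We refer throughout to the August 2020 version of [9]. Shen and Liu [12] later obtained nonasymptotic guarantees for the same model with a prox-linear method. Their method follows prescribed parameter schedules and has no acceptance test, so our question does not arise for it.

**Sample sizes in derivative-free methods.** The standard analyses of stochastic TR methods use about $\delta^{-4}$ samples per iteration [3, 8, 11]. The closest result to our Theorem 4 is due to Rinaldi, Vicente and Zeffiro [10]. With $\delta^{-2-\epsilon}$ samples, they prove Clarke stationarity of certain limit points for unconstrained Lipschitz problems. Their sufficient decrease test has a constant that must exceed a bound determined by the noise moments. Their direct-search scheme restricts the update factors to have sum at most 2, but its proof rests on the size of that constant.

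Ding, Rinaldi and Vicente [4] reduce the expected sample size by a sequential test calibrated to the noise variance. We keep the ratio test with any threshold in $(0,1)$, remove the $\epsilon$ from the exponent, and treat all accumulation points. We also prove matching failure results.

Our potential function follows the pattern of [3], and the passage to all accumulation points adapts an argument of [2]. Both [4] and [10] bound the product of an acceptance probability and a shifted change in the objective. Our version of this step evaluates the supremum of the product exactly.

**Non-convergence.** Huang and Zhang [6] analyze non-convergence of probabilistic direct search with exact function values. Apkarian, Noll and Ravanbod [1] show that Cauchy point arguments can fail for nonsmooth TR methods. The heavy tails of multiplicative random recursions, which motivate our threshold, go back to Kesten [7]. We know of no earlier result that links the required sample size to the sum of the update factors.

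## 2 CLEO with two update factors

### 2.1 Notations

We write $\mathcal B(x,\delta)$ for a closed Euclidean ball and $\Rightarrow$ for convergence in law. A *sampling rule* is a nonincreasing function $n:(0,\infty)\to\mathbb N$. It is a *power rule with exponent $q>0$* if $\delta^qn(\delta)$ has a positive finite limit as $\delta\to0$. It is *regularly varying with exponent $q$* if $n(t\delta)/n(\delta)\to t^{-q}$ for every $t>0$.

The law of one iteration is determined by a triple $(x,\delta,N)$ consisting of a center, a radius and a sample size. The symbols $O_P$ and $o_P$ refer to an arbitrary deterministic sequence of triples with $\delta\to0$ and $N\to\infty$. A limit that holds along all such sequences holds uniformly, and we use this without comment. A superscript $+$ denotes the value after one iteration.

### 2.2 LLR and TR models

Given $(x,\delta,N)$, draw $x^1,\dots,x^N$ independently and uniformly from $\mathcal B(x,\delta)\cap X$, and observe $\omega^i=\psi(x^i)+\varepsilon^i$. Let $\widehat B$ be the slope of the affine least squares fit. Adding the residuals to the fitted function gives the TR model of [9]:

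$$
\widehat f(y)\triangleq\frac1N\sum_{i=1}^N H\big(y,\ \omega^i+\widehat B(y-x^i)\big). \tag{2}
$$

Its criticality measure is $\widehat\chi\triangleq-\min\{\widehat f'(x;d):x+d\in X,\ \|d\|\le1\}$.

Let $x+s$ be a global minimizer of $\widehat f$ on $\mathcal B(x,\delta)\cap X$, selected measurably from the data of the iteration. The scaled step, the predicted decrease and the true decrease are

$$
u\triangleq s/\delta,\qquad P\triangleq\widehat f(x)-\widehat f(x+s)\ge0,\qquad D\triangleq f(x)-f(x+s).
$$

Estimates $v$ and $v'$ of $f(x)$ and $f(x+s)$ are formed from two fresh, independent samples of size $M$, in one of two ways.

- *Direct validation* samples at the point itself and averages the observed costs.
- *Regression validation*, used in [9], builds a model (2) of radius $\|s\|/2$ around the point and evaluates it there. If $s=0$, it is read as direct validation.

### 2.3 The algorithm

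**Algorithm 1.** Fix a sampling rule $n$ and parameters $\gamma_+>1>\gamma_->0$, $\eta_1\in(0,1)$ and $\eta_2,\mu,\delta_{\max}>0$. Choose $x_0\in X$ and $\delta_0\in(0,\delta_{\max}]$. For $k=0,1,\dots$:

1. Set $N=\max\{n(\delta_k),p+1\}$ and $M=\max\{\lceil\mu N\rceil,p+1\}$.
2. Build the model (2) at $(x_k,\delta_k,N)$, and compute $s$, $P$, $\widehat\chi$, $v$ and $v'$.
3. If $v-v'\ge\eta_1P$ and $\widehat\chi\ge\eta_2\delta_k$, set $x_{k+1}=x_k+s$ and $\delta_{k+1}=\min\{\gamma_+\delta_k,\delta_{\max}\}$.
4. Otherwise set $x_{k+1}=x_k$ and $\delta_{k+1}=\gamma_-\delta_k$.

We let $I$ be the indicator of acceptance in step 3. The states $(x_k,\delta_k)$ form a Markov chain. The original CLEO algorithm has $\gamma_+\gamma_-=1$ and uses regression validation. Unless we say otherwise, a result holds for both kinds of validation. In local arguments, neighborhoods of $(x^*,0)$ are taken small enough that the cap $\delta_{\max}$ is inactive.

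## 3 Convergence analysis

### 3.1 Accuracy of one iteration

Put $\xi^i\triangleq(x^i-x)/\delta$, and let $Z\in\mathbb R^{m\times p}$ be the least squares slope of the $\varepsilon^i$ on the $\xi^i$. Define $F(x,\omega)\triangleq\mathbf E\,H(x,\omega+\varepsilon)$. The next proposition is proved in the Appendix.

**Proposition 1.** (a) We have $Z=O_P(N^{-1/2})$. Uniformly in $y\in\mathcal B(x,\delta)\cap X$,

$$
\widehat f(y)=f(y)+O_P(\delta^2+N^{-1/2}),\qquad \widehat f'(x;y-x)\le\widehat f(y)-\widehat f(x)+O_P(\delta^2+N^{-1}).
$$

(b) Suppose that $x\to x^*\in\operatorname{int}X$, that $F$ is $C^1$ near $(x^*,\psi(x^*))$, and that either $N\delta^4\to0$ or $\psi$ is constant. Put

$$
\lambda\triangleq\nabla_\omega F(x^*,\psi(x^*)),\qquad \tau^2\triangleq\lambda^\top\Sigma\lambda,\qquad W_N\triangleq\sqrt N Z^\top\lambda,\qquad \zeta_N\triangleq\sqrt N(v-v'-D).
$$

Then, uniformly in $\|w\|\le1$,

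$$
\widehat f(x+\delta w)-\widehat f(x)=f(x+\delta w)-f(x)+N^{-1/2}\big(W_N^\top w+o_P(1)\big). \tag{3}
$$

Moreover $(W_N,\zeta_N)\Rightarrow(W,\zeta)$, where $W\sim\mathcal N(0,(p+2)\tau^2\mathbb I_p)$ and $\zeta\sim\mathcal N(0,2\sigma^2(x^*)/\mu)$ are independent.

Away from stationary points, any sample size of larger order than $\delta^{-2}$ makes short steps succeed.

**Lemma 2.** Suppose that $\delta^2n(\delta)\to\infty$ as $\delta\to0$.

(a) Each nonstationary point has a relatively open neighborhood $\mathcal U\subseteq X$ of nonstationary points, and a constant $c>0$, such that $\mathbb P(I=1,\ D\ge c\delta)\to1$ as $\delta\to0$, uniformly in $x\in\mathcal U$.

(b) The event that $\delta_k\to0$ while $x_k$ eventually stays in a compact set of nonstationary points has probability 0.

*Proof.* (a) Let $\bar x$ be nonstationary. A short move along a descent direction gives $y\in X$ and $c>0$ such that $\bar x$ belongs to

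$$
\mathcal U\triangleq\{x\in X:\ \|y-x\|<1,\ f(y)+\tfrac L2\|y-x\|^2<f(x)-2c\}.
$$

For $x\in\mathcal U$ and $\delta\le1$, weak convexity gives $f(x+\delta(y-x))\le f(x)-2c\delta$. In particular, $x$ is nonstationary.

By Proposition 1(a), the model and validation errors are $o_P(\delta)$. Hence $P\ge2c\delta-o_P(\delta)$, and both $D$ and $v-v'$ equal $P+o_P(\delta)$. The derivative bound, applied at $x+\delta(y-x)$, gives $\widehat\chi\ge2c-o_P(1)$. Both tests therefore pass with probability tending to 1.

(b) On this event, (a) and compactness show that the conditional acceptance probabilities tend to 1. By the strong law for bounded martingale differences, so does the fraction of accepted steps. The cap is eventually inactive, so $k^{-1}\log\delta_k\to\log\gamma_+>0$. This contradicts $\delta_k\to0$. □

### 3.2 Convergence to directional stationary points

Let $Q$ be the standard normal upper tail function, and put $\kappa_0\triangleq\sqrt{\pi/2}$. We use the inequality

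$$
(t+\kappa_0)\,Q(t)\le\kappa_0/2\qquad\text{for all }t\in\mathbb R. \tag{4}
$$

Indeed, the left side is nonpositive for $t\le-\kappa_0$. For $t>-\kappa_0$ it is log-concave, and its logarithmic derivative at 0 is $1/\kappa_0-\sqrt{2/\pi}=0$.

The potential below weights the radius term by the local noise level, so that (4) applies without loss. The weight is used only in the analysis.

**Proposition 3.** Use direct validation. Let $n$ be regularly varying with exponent $q>0$, and suppose that $A_\pm\triangleq\gamma_\pm^{q/2}$ satisfy $A_++A_-<2$. With $M$ the validation size at radius $\delta$, define

$$
\nu(\delta)\triangleq\sqrt{2/M},\qquad V(x,\delta)\triangleq f(x)+\frac{\kappa_0}{A_+-A_-}\,\sigma(x)\,\nu(\delta).
$$

There are $c,\bar\delta>0$ such that $\mathbf E[V^+-V]\le-c\,\nu(\delta)$ for all $x\in X$ and $\delta\le\bar\delta$.

*Proof.* Condition on the model data, so that $s$ is fixed. Let $\alpha$ be the conditional acceptance probability, and put $t\triangleq-D/(\sigma(x)\nu(\delta))$. All $o(1)$ terms are uniform in $x$ and $s$ as $\delta\to0$.

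By (A4) and continuity, $\sigma(x+s)/\sigma(x)=1+o(1)$. Thus $(v'-v)/(\sigma(x)\nu(\delta))$ has mean $t$ and variance $1+o(1)$. Acceptance requires $v'-v\le0$, so the Berry–Esseen theorem gives $\alpha\le Q(t)+o(1)$. For $t\le5$, inequality (4) now yields

$$
\alpha\,(t+\kappa_0)\le\kappa_0/2+o(1).
$$

For $t>5$, the same bound follows from Chebyshev's inequality, which gives $\alpha\le2/t^2$.

Next, $\nu$ is nondecreasing and $\nu(\gamma_\pm\delta)/\nu(\delta)\to A_\pm$. The conditional mean of $(V^+-V)/(\sigma(x)\nu(\delta))$ is therefore at most

$$
\begin{aligned}
\alpha t+\kappa_0\frac{\alpha A_++(1-\alpha)A_--1}{A_+-A_-}+o(1)
&=\alpha(t+\kappa_0)-\kappa_0\frac{1-A_-}{A_+-A_-}+o(1)\\
&\le-\kappa_0\frac{2-A_+-A_-}{2(A_+-A_-)}+o(1).
\end{aligned}
$$

The claim follows because $\min_X\sigma>0$. □

This proof uses nothing about the step except its feasibility and the bound $\|s\|\le\delta$.

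**Theorem 4.** Use direct validation. Let $n$ be regularly varying with exponent $q\ge2$, and suppose that

$$
\delta^2n(\delta)\to\infty\quad\text{as }\delta\to0,\qquad \gamma_+^{q/2}+\gamma_-^{q/2}<2.
$$

If $\delta_{\max}\le\bar\delta$, then with probability 1, $\delta_k\to0$, the values $f(x_k)$ converge, and every accumulation point of $\{x_k\}$ is directional stationary.

*Proof.* By Proposition 3, $V(x_k,\delta_k)$ is a supermartingale that is bounded below. It converges, and its conditional expected decreases have a finite sum, almost surely. Hence $\sum_k\nu(\delta_k)<\infty$. It follows that $\delta_k\to0$ and that $f(x_k)$ converges.

Let $\mathcal U$ and $c$ be as in Lemma 2(a). In one iteration, $f$ changes by $O(\delta)$ and the second term of $V$ changes by $O(\nu(\delta))=o(\delta)$. Therefore $\mathbf E[V^+-V]\le-c\delta/2$ for $x\in\mathcal U$ and small $\delta$. Consequently,

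$$
\sum_k\delta_k\mathbf 1\{x_k\in\mathcal U\}<\infty\quad\text{almost surely}.
$$

Countably many sets $\mathcal U$ cover the nonstationary points, and this holds for all of them at once.

Suppose that an accumulation point $\bar x$ lies in one of them, and choose $\rho>0$ with $\mathcal B(\bar x,2\rho)\cap X\subseteq\mathcal U$. Each passage from $\mathcal B(\bar x,\rho)$ to the complement of $\mathcal B(\bar x,2\rho)$ adds at least $\rho$ to the sum. So the iterates eventually stay in $\mathcal B(\bar x,2\rho)\cap X$. By Lemma 2(b), this has probability 0. □

### 3.3 A criterion for non-convergence

Fix $x^*\in\operatorname{int}X$ and an orthogonal projection $\Pi$ of rank at least 2. Write $z\triangleq\Pi(x-x^*)$, and let $U$ be uniform on the unit sphere of the range of $\Pi$.

**Definition 5.** A sequence of triples with $(x,\delta)\to(x^*,0)$ is *$\alpha$-dispersive* if:

(i) $\liminf\mathbb P(I=1)\ge\alpha$;

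(ii) along subsequences on which $z/\delta$ is bounded, every limit law of $(I,\Pi u)$ is the law of a pair $(I',\varrho U)$, where $I'$ is independent of $U$, $\varrho\in[0,1]$ is a constant, and either $\varrho=1$ or $I'=1$ almost surely.

The next two results are proved in the Appendix.

**Proposition 6.** Let $\alpha\in(0,1)$ satisfy $\alpha\gamma_++(1-\alpha)\gamma_->1$. There is a continuous function $Y(z,\delta)$ with the following properties.

(a) Along every $\alpha$-dispersive sequence, $\mathbf E[Y^+-Y]>0$ for all but finitely many terms.

(b) If $\mathbf E[Y^+-Y]\ge0$ at all states near $(x^*,0)$, then $\mathbb P\big((x_k,\delta_k)\to(x^*,0)\big)=0$.

**Lemma 7.** Suppose that, for each sufficiently small $\rho>0$, the probability $\mathbb P(I=1,\ \|u\|\ge1/2)$ is bounded away from zero on the states with $\|x-x^*\|\le\rho^2$ and $\gamma_-\rho\le\delta\le\rho$. Then, almost surely, $x_k\to x^*$ implies $\delta_k\to0$.

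### 3.4 The exact threshold at a smooth minimizer

**Definition 8.** Let $p\ge2$. A stationary point $x^*\in\operatorname{int}X$ is *regular* if $F$ has a Lipschitz gradient near $(x^*,\psi(x^*))$ and $\tau>0$. With $T_p$ a Student variable with $p$ degrees of freedom, put

$$
\alpha^*\triangleq\mathbb P\left(T_p\ge\eta_1\,\frac{\tau}{\sigma(x^*)}\sqrt{\frac{\mu\,p(p+2)}2}\right),\qquad \Gamma\triangleq\alpha^*\gamma_++(1-\alpha^*)\gamma_-. \tag{5}
$$

Only the expected cost has to be smooth here; the cost $H$ and the models may have kinks. In the notation of Proposition 1, $\alpha^*=\mathbb P(\zeta\ge\eta_1\|W\|)\in(0,1/2)$.

**Lemma 9.** Let $x^*$ be regular. Consider triples with $x\to x^*$ and $N\delta^4\to0$, and put $a\triangleq\sqrt N\delta\,\nabla f(x)$.

(a) $\liminf\mathbb P(I=1)\ge\alpha^*$.

(b) If $a\to0$, then $I$ and $u$ are asymptotically independent, $\mathbb P(I=1)\to\alpha^*$, and $u$ is asymptotically uniform on the unit sphere.

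(c) If $\|a\|$ is bounded away from zero and $a/\|a\|\to\bar a$, then every limit point of $\mathbf E[Iu]$ is a strictly negative multiple of $\bar a$.

*Proof.* Put $G_N\triangleq a+W_N$. Its norm is bounded away from zero in probability. Since $\nabla f$ is Lipschitz near $x^*$, the expansion (3) gives

$$
\sqrt N\big(\widehat f(x+\delta w)-\widehat f(x)\big)=G_N^\top w+o_P(1).
$$

Hence

$$
u=-G_N/\|G_N\|+o_P(1),\qquad \sqrt NP=\|G_N\|+o_P(1),\qquad \sqrt ND=-a^\top u+o(1).
$$

As $x^*$ is interior, a fixed positive multiple $cu$ is admissible in the definition of $\widehat\chi$. Proposition 1(a) gives $\widehat\chi/\delta\ge c(\|G_N\|+o_P(1))/(\sqrt N\delta^2)$, which tends to infinity in probability. So the second test passes with probability tending to 1.

It suffices to treat subsequences on which $\|a\|\to\infty$ or $a$ converges. In the first case, $u+a/\|a\|\to0$ and $(v-v')/P\to1$ in probability, which gives (a) and (c).

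In the second case, denote the limit again by $a$, and put $G\triangleq a+W$, $\bar G\triangleq G/\|G\|$ and $\bar W\triangleq W/\|W\|$. Then

$$
(I,u)\Rightarrow(I_a,-\bar G),\qquad I_a\triangleq\mathbf 1\{\zeta+a^\top\bar G\ge\eta_1\|G\|\}.
$$

Taking $a=0$ gives (b).

For (a), convexity of $t\mapsto\|W+ta\|$ gives $a^\top\bar G\ge a^\top\bar W$. Since $\|G\|=(a+W)^\top\bar G$,

$$
a^\top\bar G-\eta_1\|G\|\ge(1-\eta_1)a^\top\bar W-\eta_1\|W\|.
$$

The pair $(\zeta,W)$ is symmetric in law, and shifting a centered normal variable reduces its mass in a centered interval. Therefore

$$
\mathbb P(I_a=1)\ge\tfrac12\mathbb P\big(|\zeta+(1-\eta_1)a^\top\bar W|\ge\eta_1\|W\|\big)\ge\tfrac12\mathbb P(|\zeta|\ge\eta_1\|W\|)=\alpha^*.
$$

For (c), symmetry about the axis $a$ shows that $\mathbf E[I_a\bar G]$ is parallel to $a$. If $a^\top y>0$, both the density of $G$ and the conditional acceptance probability are larger at $G=y$ than at $G=-y$. Thus $a^\top\mathbf E[I_a\bar G]>0$. □

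**Theorem 10.** Let $x^*$ be a regular stationary point. There is $\epsilon_0>0$ such that the following statements hold for every sampling rule that satisfies $1/\epsilon_0\le n(\delta)\le\epsilon_0\delta^{-4}$ for all small $\delta$, and for every $\delta_{\max}$.

(a) If $\Gamma>1$, then $\mathbb P(x_k\to x^*)=0$ from every initial state.

(b) If $\delta^2n(\delta)$ stays bounded as $\delta\to0$, the same conclusion holds for every value of $\Gamma$.

(c) If $\Gamma<1$, $\delta^2n(\delta)\to\infty$, and $f$ is strongly convex near $x^*$, then $\mathbb P(x_k\to x^*)\to1$ as $(x_0,\delta_0)\to(x^*,0)$.

The proof is in the Appendix.

## 4 Two test problems and the dichotomy

In both problems below, the cost is jointly convex, the noise has a density, and $\psi$ is constant. The failures therefore owe nothing to nonconvexity or to a misspecified regression.

### 4.1 A quadratic problem

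Let $X$ be the unit disc in $\mathbb R^2$, let $\omega$ be uniform on $[-1,1]$, and for $K\ge0$ let

$$
H(x,\omega)=\|x\|^2+\omega+K\omega^2. \tag{6}
$$

The origin is the only stationary point. It is regular, with $\tau^2=1/3$ and $\sigma^2=1/3+4K^2/45$. In particular, $\alpha^*\to1/2$ as $K\to\infty$.

Take the common factors $\gamma_+=2$ and $\gamma_-=1/2$. Then $\Gamma<1$ means $\alpha^*<1/3$. Since $\mathbb P(T_2\ge t)=\frac12-\frac{t}{2\sqrt{2+t^2}}$, this is equivalent to

$$
\eta_1\sqrt\mu\;\tau/\sigma>1/4.
$$

For example, let $K=0$, $\eta_1=0.1$ and $N=M\approx\delta^{-3}$. The algorithm then almost surely fails to converge on $\|x\|^2$ with additive noise. Now keep $M$ and divide $N$ by seven. This gives $\mu=7$ and $\Gamma<1$, so the minimizer becomes attracting. The noisier model predicts larger decreases, and fewer of its steps pass the test by chance.

### 4.2 A newsvendor-type problem

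For exponents $q\ge4$, the test $\widehat\chi\ge\eta_2\delta$ is meant to block steps driven by noise. A kink in the cost can defeat it.

Fix $q\ge4$ and put $\theta\triangleq1/q$. Define $S(t)\triangleq t^\theta$ for $t\ge0$ and $S(t)\triangleq-\frac12|t|^\theta$ for $t<0$. Let $\omega_1$ have distribution function $(1+S)/2$ on $[-2^q,1]$, and let $\omega_2$ be independent of it and uniform on $[-1,1]$. On the unit ball of $\mathbb R^3$, with $x=(y,z)\in\mathbb R\times\mathbb R^2$, consider

$$
H(x,\omega)=|y-\omega_1|+\|z\|^q+\omega_2+K\omega_2^2. \tag{7}
$$

Up to a constant, $f(x)=\Psi(y)+\|z\|^q$ with $\Psi(y)\triangleq\int_0^yS$. Thus $f$ is $C^1$ and strictly convex, and its only stationary point is the origin.

**Theorem 11.** Suppose that $\gamma_++\gamma_->2$. If $K$ is large enough in terms of $\gamma_\pm$ and $\mu$, then on problem (7) we have $\mathbb P(x_k\to0)=0$. This holds for every power rule with exponent $q$, all $\eta_1$, $\eta_2$ and $\delta_{\max}$, and every initial state.

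The proof is in the Appendix. It shows that errors in the residuals give the model a slope in $y$ of order at least $\sqrt\delta$, so the second test passes with probability tending to 1.

The convergence theorem of [9] presupposes a step with $P\ge\kappa\,\widehat\chi\min\{\delta,1\}$ for a fixed $\kappa>0$; this is condition (11) there. At $x=0$ in problem (7), even the global minimizer has $P=O_P(\delta^2)$ by (3), whereas $\widehat\chi\delta$ has order at least $\delta^{3/2}$. So the required step need not exist. Theorem 11 shows that convergence itself can fail when the best possible step is used instead.

### 4.3 The dichotomy

Call a sampling rule *reliable* if, on every problem satisfying (A1)–(A4) and for all sufficiently small $\delta_{\max}$, all accumulation points of Algorithm 1 are almost surely stationary.

**Theorem 12.** Fix $\eta_1$, $\eta_2$ and $\mu$.

(a) Suppose that $\gamma_++\gamma_-<2$, and use direct validation. Every regularly varying rule with exponent 2 and $\delta^2n(\delta)\to\infty$ is reliable. So is every power rule whose exponent exceeds 2 by a sufficiently small amount. No power rule with exponent at most 2 is reliable.

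(b) Suppose that $\gamma_++\gamma_->2$, and use either kind of validation. Then no power rule is reliable. More precisely, for each exponent there is a convex problem in dimension at most 3 on which the iterates almost surely have a nonstationary accumulation point, for every $\delta_{\max}$ and every initial state.

*Proof.* The positive statements in (a) follow from Theorem 4. The negative one follows from Theorem 10(b) on problem (6).

For (b) with $q<4$, choose $K$ in (6) so large that $\Gamma>1$, and apply Theorem 10(a). For $q\ge4$, apply Theorem 11. In each example $X$ is compact and the stationary point is unique. A sequence that does not converge to that point therefore has a nonstationary accumulation point. □

## 5 Conclusions

The sample size that CLEO needs depends on its radius update. With reciprocal factors, no power rule works on all problems. With direct validation and, for instance, $\gamma_+=1.4$ and $\gamma_-=0.5$, slightly more than $\delta^{-2}$ samples suffice, and order $\delta^{-2}$ does not.

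These results have four limitations.

- Theorem 12 leaves open the boundary case $\gamma_++\gamma_-=2$.
- Theorem 4 needs a problem-dependent bound on $\delta_{\max}$, and we have not proved it for regression validation.
- The failure for $q\ge4$ uses the particular criticality measure of [9]. Another safeguard may prevent it.
- We count samples per iteration. As noted in [10], reducing this count need not reduce the total work.

## 6 Appendix

We use two standard facts about the empirical measure $\mathbb P_N$ of $N$ independent observations with common law $\mathbb P$ [13, Chapter 19].

**(E1)** Suppose that the functions $\phi_\vartheta$ are $L$-Lipschitz in a parameter $\vartheta$ that ranges over a set of diameter $t$ in $\mathbb R^d$. Then $\mathbf E\sup_{\vartheta,\vartheta'}|(\mathbb P_N-\mathbb P)(\phi_\vartheta-\phi_{\vartheta'})|\le C_dLtN^{-1/2}$.

**(E2)** The supremum of $|\mathbb P_N-\mathbb P|$ over all open or closed half-spaces of $\mathbb R^d$ is $O_P(N^{-1/2})$.

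### Proof of Proposition 1

(a) Fix a ball in $X$. For $\delta\le1$, its image under the homothety with center $x$ and ratio $\delta/\max\{1,\operatorname{diam}X\}$ lies in the trust region. So $\xi^i$ is uniform on a subset of the unit ball that contains a ball of fixed radius. Its covariance is therefore uniformly positive definite, and the inverse sample covariance is $O_P(1)$.

Let $J$ be the Jacobian of $\psi$ at $x$. The least squares formula and Taylor's theorem give

$$
Z=O_P(N^{-1/2}),\qquad \delta\widehat B=\delta J+Z+O_P(\delta^2).
$$

Hence, uniformly in $i$ and in $y=x+\delta w$ in the trust region,

$$
\omega^i+\widehat B(y-x^i)=\psi(y)+\varepsilon^i+Z(w-\xi^i)+O_P(\delta^2). \tag{8}
$$

The remainder vanishes when $\psi$ is constant.

With probability tending to 1, these scenarios lie in a fixed bounded set, on which $H$ and $\nabla g$ are Lipschitz. The first estimate now follows from (8), from (E1), and from Chebyshev's inequality at $y=x$. For the second, the terms of (2) involving $h$ are convex in $y$. Those involving $g$ have Taylor remainder $O(\delta^2+\|\delta\widehat B\|^2)=O_P(\delta^2+N^{-1})$.

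(b) Eventually the $\xi^i$ are uniform on the unit ball, with mean 0 and covariance $\mathbb I_p/(p+2)$. The remainder in (8) is $o_P(N^{-1/2})$. Apply (E1) to

$$
\phi_{y,b,A}(\varepsilon,\xi)=H(y,\psi(y)+\varepsilon+b-A\xi),\qquad \|y-x\|\le\delta,\quad\|b\|,\|A\|\le N^{-1/4}.
$$

The parameter set has diameter $o(1)$, and with probability tending to 1 it contains every $(x+\delta w,Zw,Z)$ with $\|w\|\le1$. Compare these parameters with $(x,0,0)$, and put

$$
\bar e\triangleq\frac1N\sum_iH(x,\psi(x)+\varepsilon^i)-f(x).
$$

With $\mathbf E_\xi$ averaging over an independent design point, we get, uniformly in $y=x+\delta w$,

$$
\begin{aligned}
\widehat f(y)&=\bar e+\mathbf E_\xi F\big(y,\psi(y)+Zw-Z\xi\big)+o_P(N^{-1/2})\\
&=\bar e+f(y)+\lambda^\top Zw+o_P(N^{-1/2}).
\end{aligned} \tag{9}
$$

The second line uses $F\in C^1$ and $\mathbf E\xi=0$. This proves (3). The central limit theorem gives $W_N\Rightarrow W$.

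Finally, fix any deterministic sequence of steps with $\|s\|\le\delta$. By (9) with $w=0$, each regression validation estimate equals a direct sample average plus $o_P(N^{-1/2})$. The Lindeberg theorem then gives $\zeta_N\Rightarrow\zeta$ for both kinds of validation. This convergence is uniform in $s$, and the validation depends on the model data only through $s$. Joint convergence and independence follow. □

### Proof of Proposition 6

Choose $\beta\in(0,1)$ with $\alpha\gamma_+^\beta+(1-\alpha)\gamma_-^\beta>1$. Put

$$
b_+\triangleq\log\gamma_+,\qquad b_-\triangleq-\log\gamma_-,\qquad \ell_0\triangleq1+b_++1/\beta+b_-/\alpha.
$$

Define $\Theta(\ell)\triangleq-\ell+\beta^{-1}e^{\beta(\ell-\ell_0)}$ for $\ell\le\ell_0$, and $\Theta(\ell)\triangleq\Theta(\ell_0)$ for $\ell_0<\ell\le\infty$. Then $\Theta$ is convex and $-1<\Theta'\le0$. Set

$$
Y(z,\delta)\triangleq\log\delta+\Theta\big(\log(\delta/\|z\|)\big).
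$$

This function is continuous, and $Y-\log(\|z\|+\delta)$ is bounded.

(a) By passing to subsequences, it suffices to treat two cases.

*Case 1: $t\triangleq\delta/\|z\|\to0$.* Eventually $Y=\log\|z\|+\beta^{-1}e^{-\beta\ell_0}t^\beta$, and the same formula applies after the step. Hence

$$
\mathbf E[Y^+-Y]\ge\log(1-t)+\beta^{-1}e^{-\beta\ell_0}\,t^\beta\Big[(1+t)^{-\beta}\,\mathbf E(\delta^+/\delta)^\beta-1\Big].
$$

By Definition 5(i), the bracket has a positive lower limit. Since $\beta<1$, the right side is eventually positive.

*Case 2: $z/\delta\to\bar z$ and $(I,\Pi u)\Rightarrow(I',\varrho U)$.* The increment $Y^+-Y$ is a bounded continuous function of $(z/\delta,I,\Pi u)$. Put

$$
\alpha'\triangleq\mathbb P(I'=1)\ge\alpha,\qquad \ell\triangleq-\log\|\bar z\|,\qquad \ell'\triangleq b_+-\log\|\bar z+\varrho U\|.
$$

The expected increment converges to

$$
\mathcal D\triangleq\alpha'\big[b_++\mathbf E\Theta(\ell')\big]+(1-\alpha')\big[-b_-+\Theta(\ell-b_-)\big]-\Theta(\ell).
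$$

In dimension at least 2, the function $\log\|\cdot\|$ is subharmonic. Also, the law of $\|\bar z+\varrho U\|$ is symmetric in the two numbers $\|\bar z\|$ and $\varrho$. Thus $\mathbf E\log\|\bar z+\varrho U\|\ge\log\max\{\|\bar z\|,\varrho\}$. Jensen's inequality and monotonicity give

$$
\mathbf E\Theta(\ell')\ge\Theta(\ell+b_+),\qquad\text{and also}\quad \mathbf E\Theta(\ell')\ge\Theta(b_+)\quad\text{if }\varrho=1.
$$

If $\alpha'=1$, the first bound and $\Theta'>-1$ give $\mathcal D>0$. Otherwise $\varrho=1$. For $\ell\le\ell_0-b_+$, the first bound gives

$$
\mathcal D\ge\beta^{-1}e^{\beta(\ell-\ell_0)}\big(\alpha'\gamma_+^\beta+(1-\alpha')\gamma_-^\beta-1\big)>0.
$$

For $\ell>\ell_0-b_+$, we use the second bound together with

$$
b_++\Theta(b_+)\ge0,\qquad \Theta(\ell)\le-\ell_0+b_++1/\beta,\qquad \Theta(\ell-b_-)\ge\Theta(\ell).
$$

These yield $\mathcal D\ge\alpha(\ell_0-b_+-1/\beta)-b_-=\alpha>0$.

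(b) Start the process $Y$ at any fixed iteration, and stop it when the state first lies outside the given neighborhood. The stopped process is a submartingale that is bounded above, so it has a finite limit almost surely. Convergence to $(x^*,0)$ would force $Y\to-\infty$ with no exit after some iteration. This event therefore has probability 0. □

### Proof of Lemma 7

We first show that $x_k\to x^*$ implies $\liminf\delta_k=0$ almost surely. By (A4), the support of the noise contains points $\varepsilon'$ and $\varepsilon''$ with

$$
H(x^*,\psi(x^*)+\varepsilon')<H(x^*,\psi(x^*)+\varepsilon'').
$$

Fix $\rho>0$. For $\delta\ge\rho$, the size $M$ is bounded. Hence there are $\rho',c>0$ such that $\mathbb P(v<v'\mid s)\ge c$ whenever $\delta\ge\rho$ and $x,x+s\in\mathcal B(x^*,\rho')$. Indeed, it is enough that all noise terms used for $v$ are close to $\varepsilon'$ and all those used for $v'$ are close to $\varepsilon''$. For regression validation we also require the two designs to be well conditioned, which makes $Z$ and the remainder in (8) small.

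Thus, from a state with $x\in\mathcal B(x^*,\rho')$ and $\delta\ge\rho$, the iteration either rejects or leaves that ball with probability at least $c$. A bounded number of consecutive outcomes of this kind leads out of this set of states. So the chain almost surely does not stay there forever. Taking $\rho=1,1/2,1/3,\dots$ proves the first claim.

Now suppose that $x_k\to x^*$ and $\limsup\delta_k>\rho$ for a small rational $\rho$. The radius crosses $\rho$ downward infinitely often, so it lies in $[\gamma_-\rho,\rho]$ infinitely often. The hypothesis and the conditional Borel–Cantelli lemma give infinitely many accepted steps of length at least $\gamma_-\rho/2$. This contradicts convergence. □

### Proof of Theorem 10

Put $r\triangleq\|x-x^*\|$. Call a triple *small* if $\max\{r,\delta,1/N,N\delta^4\}\le\epsilon_0$, where $\epsilon_0$ will be reduced finitely many times. For a rule as in the theorem, all states in some neighborhood $\mathcal O=\{r+\delta<\rho_0\}$ give small triples. Note that $\|a\|\le C\sqrt N\delta r$.

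By Lemma 9(b), the quantities $|\mathbb P(I=1)-\alpha^*|$ and $\mathbb P(\|u\|<1/2)$ are below any prescribed tolerance on small triples with $\|a\|\le a_0$, provided $a_0$ and $\epsilon_0$ are small enough. In particular, on these triples we may assume

$$
\mathbb P(I=0)\ge1/2,\qquad \mathbb P(I=1,\ \|u\|\ge1/2)\ge\alpha^*/2. \tag{10}
$$

The states in Lemma 7 have $\|a\|=O(\rho)$, so that lemma applies. In (a) and (b) it therefore suffices to exclude $(x_k,\delta_k)\to(x^*,0)$.

**(a)** Take $\Pi$ to be the identity. If $r/\delta$ is bounded and $N\delta^4\to0$, then $a\to0$. By Lemma 9, every sequence with $\max\{r,\delta,1/N,N\delta^4\}\to0$ is therefore $\alpha^*$-dispersive. Proposition 6(a) gives $\mathbf E[Y^+-Y]>0$ on all small triples once $\epsilon_0$ is small enough. Proposition 6(b) concludes.

**(b)** By (a), we may assume $\Gamma\le1$. Strict concavity then gives $\alpha^*\sqrt{\gamma_+}+(1-\alpha^*)\sqrt{\gamma_-}<1$. Here $\|a\|=O(r)$. After shrinking $\mathcal O$, we therefore have (10) and $\mathbf E\sqrt{\delta^+}\le\vartheta\sqrt\delta$ on $\mathcal O$, for some $\vartheta<1$.

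Let $\phi(x,\delta)$ be the probability of converging to $(x^*,0)$ without leaving $\mathcal O$. This event requires $\sum_k\delta_k\ge r$, and hence $\sum_k\sqrt{\delta_k}\ge\sqrt r$. Markov's inequality, applied to the sum up to the exit time, gives

$$
\phi(x,\delta)\le\sqrt{\delta/r}\,/\,(1-\vartheta).
$$

If $r\ge\delta/(4\gamma_+)$, a fixed number $j$ of consecutive rejections leads to a state with $\phi\le1/2$. If $r<\delta/(4\gamma_+)$, an accepted step with $\|u\|\ge1/2$ gives $r^+\ge\delta/4=\delta^+/(4\gamma_+)$. By (10), it follows that $\phi\le1-\alpha^*2^{-j-2}$ at every state.

The conditional probabilities of the event are thus bounded away from 1. By Lévy's zero–one law they converge to its indicator, so the event has probability 0. A union over the starting iteration proves (b).

**(c)** Choose $\beta\in(1,2]$ with $\alpha^*\gamma_+^\beta+(1-\alpha^*)\gamma_-^\beta<1$. Then choose $a_0,c_0>0$ such that, on small triples with $\|a\|\le a_0$,

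$$
\mathbf E\delta^+\le(1-c_0)\delta,\qquad \mathbf E(\delta^+)^\beta\le(1-c_0)\delta^\beta. \tag{11}
$$

For $r>0$, put $e\triangleq(x-x^*)/r$. Strong convexity and the Lipschitz gradient give $e^\top a\ge c\|a\|$ for some $c>0$. By Lemma 9(c) and a subsequence argument, there is $c_1\in(0,1)$ such that

$$
\mathbf E[I\,e^\top u]\le-c_1\quad\text{on small triples with }\|a\|>a_0.
$$

Put $\kappa\triangleq c_1/(4\gamma_+)$. By Lemma 9(b) and (c), we may also assume $\mathbf E[I\,e^\top u]\le\kappa c_0$ on all small triples with $r>0$.

Let $R\triangleq r+\kappa\delta$, so that $|R^+-R|=O(\delta)$. We use the elementary bounds

$$
r^+-r\le\min\Big\{\delta,\ \delta I\,e^\top u+\frac{\delta^2}{2r}\Big\},\qquad (R^+)^\beta-R^\beta\le\beta R^{\beta-1}(R^+-R)+|R^+-R|^\beta,
$$

where the minimum is read as $\delta$ if $r=0$.

Suppose first that $\|a\|\le a_0$. Then (11) gives

$$
\mathbf E[R^+-R]\le\min\{\delta,\ \delta^2/(2r)\}\le2\delta^2/(r+\delta).
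$$

Since $R\le r+\delta$ and $\beta\le2$, we get $\mathbf E[(R^+)^\beta-R^\beta]\le C_1\delta^\beta$ for a constant $C_1$. Define

$$
\Phi\triangleq R^\beta+\frac{C_1+1}{c_0}\,\delta^\beta.
$$

By (11), $\mathbf E[\Phi^+-\Phi]\le-\delta^\beta$.

Suppose next that $\|a\|>a_0$. Then $\delta/r\le C\sqrt N\delta^2/a_0\le C\sqrt{\epsilon_0}/a_0$. For small $\epsilon_0$ we obtain $\mathbf E[R^+-R]\le-c_1\delta/2$, and hence

$$
\mathbf E[\Phi^+-\Phi]\le-\tfrac12\beta c_1r^{\beta-1}\delta+C_2\delta^\beta\le-\delta^\beta.
$$

Thus $\Phi$, stopped on leaving $\mathcal O$, is a nonnegative supermartingale. It is bounded away from zero outside $\mathcal O$. By the maximal inequality, the probability of leaving $\mathcal O$ tends to 0 as $(x_0,\delta_0)\to(x^*,0)$.

If the chain never leaves, then almost surely $\sum_k\delta_k^\beta<\infty$ and $\Phi$ converges. So $\delta_k\to0$ and $\|x_k-x^*\|$ has a limit. A positive limit would keep the iterates in a compact set of nonstationary points, which Lemma 2(b) excludes. □

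### Proof of Theorem 11

Consider any sequence of states $(x,\delta)\to(0,0)$, so that $N\asymp\delta^{-q}$. The map $\psi$ is constant, $F$ is $C^1$, and $\lambda=(0,1)^\top$. Hence Proposition 1(b) applies. It gives $W\sim\mathcal N(0,\frac53\mathbb I_3)$, while $\zeta$ has variance at least $8K^2/(45\mu)$. Therefore

$$
\alpha\triangleq\mathbb P(\zeta>\|W\|)\to1/2\qquad\text{as }K\to\infty.
$$

Fix $K$ with $\alpha\gamma_++(1-\alpha)\gamma_->1$. We show that the sequence is $\alpha$-dispersive for the projection onto the $z$ coordinates.

*Step 1: the second test passes.* Let $Z_1$ be the first row of $Z$. We have $\widehat B=Z/\delta=O_P(\delta)$ because $q\ge4$. So both one-sided partial derivatives of $\widehat f$ in $y$, at the center, equal

$$
\frac1N\sum_i\operatorname{sign}(y-\omega_1^i+Z_1\xi^i)+O_P(\delta),
$$

where the sign of zero may be either $1$ or $-1$. By (E2), rotation invariance and the homogeneity of $S$, this is

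$$
\|Z_1\|^\theta\,\Lambda\big(y/\|Z_1\|\big)+O_P(\delta),\qquad \Lambda(t)\triangleq\mathbf E\,S(t+\xi_1).
$$

Here $\xi_1$ is the first coordinate of a uniform point in the unit ball.

The function $\Lambda$ is continuous and strictly increasing, and $\Lambda(0)>0$. Its only zero is therefore a nonzero number. Also, $\sqrt N\|Z_1\|$ converges in law to a positive variable without atoms. Considering subsequences on which $\sqrt Ny$ converges in $[-\infty,\infty]$, we see that $|\Lambda(y/\|Z_1\|)|$ is bounded away from zero in probability. Since $N^{-\theta/2}\asymp\sqrt\delta$, the same is true of $\widehat\chi/\sqrt\delta$. Thus $\mathbb P(\widehat\chi\ge\eta_2\delta)\to1$.

*Step 2: condition (i).* By (3),

$$
\sqrt N(v-v'-\eta_1P)=(1-\eta_1)\sqrt NP+W_N^\top u+\zeta_N+o_P(1)\ge\zeta_N-\|W_N\|+o_P(1).
$$

Together with Step 1, this gives $\liminf\mathbb P(I=1)\ge\alpha$.

*Step 3: condition (ii).* Suppose that $z/\delta$ is bounded. Split $w=(w_1,w_z)$, $u=(u_1,u_z)$ and $W_N=(W_1,W_z)$. On the trust region, $\sqrt N\|z+\delta w_z\|^q=O(\delta^{q/2})$. By (3), $u$ therefore minimizes

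$$
\sqrt N\,\Psi(y+\delta w_1)+W_N^\top w
$$

over the unit ball, up to an error $o_P(1)$.

Let $w^\circ$ be the projection of $-y/\delta$ onto $[-1,1]$, and put $\varrho\triangleq\sqrt{1-(w^\circ)^2}$. Since $S(t)$ has the sign of $t$ and $|S(t)|\ge\frac12|t|^\theta$,

$$
\Psi(y+\delta w_1)-\Psi(y+\delta w^\circ)\ge\tfrac14\,|\delta(w_1-w^\circ)|^{1+\theta}\qquad\text{for }|w_1|\le1. \tag{12}
$$

Comparing $u$ with the feasible point $(w^\circ,-\varrho W_z/\|W_z\|)$ gives

$$
\sqrt N\big[\Psi(y+\delta u_1)-\Psi(y+\delta w^\circ)\big]+W_1(u_1-w^\circ)+\big[W_z^\top u_z+\varrho\|W_z\|\big]\le o_P(1).
$$

The first term is nonnegative, and the other two are $O_P(1)$. As $\sqrt N\delta^{1+\theta}\to\infty$, inequality (12) forces $u_1-w^\circ=o_P(1)$. Then $\|u_z\|\le\varrho+o_P(1)$, so the third term is at least $-o_P(1)$. All three terms are therefore $o_P(1)$.

Put $d_N\triangleq\sqrt N[\Psi(y)-\Psi(y+\delta w^\circ)]$, which is deterministic and nonnegative. We obtain

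$$
\begin{aligned}
u_z&=-\varrho\,W_z/\|W_z\|+o_P(1),\\
\sqrt N(v-v'-\eta_1P)&=\zeta_N+(1-\eta_1)d_N+\eta_1\big(W_1w^\circ-\varrho\|W_z\|\big)+o_P(1).
\end{aligned}
$$

Pass to a subsequence on which $w^\circ$ converges and $d_N$ converges in $[0,\infty]$. In the limit, acceptance depends on $W_z$ only through its norm. It is thus independent of the direction of $W_z$, which is uniform. If the limit of $\varrho$ is less than 1, then (12) with $w_1=0$ gives $d_N\to\infty$, and the step is accepted with probability tending to 1. This proves condition (ii).

*Step 4: conclusion.* Every sequence of states tending to $(0,0)$ is $\alpha$-dispersive. By Proposition 6, $\mathbb P((x_k,\delta_k)\to(0,0))=0$. For the states in Lemma 7, we have $x/\delta\to0$ as $\rho\to0$. Hence $\varrho\to1$, and $\liminf\mathbb P(I=1,\ \|u\|\ge1/2)\ge\alpha$. Lemma 7 now gives $\mathbb P(x_k\to0)=0$. □
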